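\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{Constant Regret of Tug-of-War Dynamics from a Mean and a Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof that the tug-of-war dynamics of Kim, Aono, and Nameda has bounded regret.
The estimate of the inferior machine can never fall more than one step below the lowest estimate of the superior machine, and this observation reduces the problem to computing one mean and expanding one square.
No Gaussian approximation or tail estimate is needed, and the assumption of equal variances disappears.
The constant in the original bound omits a factor from a variance and is false as printed; we prove the bound with that factor restored, including its finite-time form.
Our argument also covers any number of machines and, for two machines, a broad class of fluctuations.
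\end{abstract}

\maketitle

A physical device that makes decisions is attractive because its rule of motion can be far simpler than a digital program.
One would like the reason for its success to be equally simple.
The obstacle is feedback: the state of the device selects the next observation, and that observation moves the device, so that limit theorems for independent samples do not apply directly.
In this Letter, we show that for a rigid bar moved by a tug-of-war rule, the feedback is controlled by one inequality that holds along every trajectory.

Take two slot machines, $A$ and $B$, that pay a coin with probabilities $P_A>P_B$, independently at each play.
A player who does not know which is better chooses one machine per trial.
This is the smallest case of the multi-armed bandit problem (MBP).
If $B$ is chosen $N_B$ times in $N$ trials, the expected loss, or ``regret,'' is $\Delta\,E(N_B)$, where $\Delta=P_A-P_B$.

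Without prior information, a uniformly good strategy must accept regret of order $\log N$~\cite{lr85}.
Lai and Robbins showed that bounded regret is possible when a number separating the best mean from the others is known~\cite{lr84}.
Bubeck, Perchet, and Rigollet gave a short proof of bounded regret for two machines with known means in unknown order~\cite{bpr}; it concerns a different strategy from ours and uses exponential tail bounds.

Tug-of-war (TOW) dynamics originated as a model of an amoeba of fixed volume~\cite{kah}.
Kim, Aono, and Nameda argued that its regret is bounded for two machines of equal variance~\cite{kan}.
They treat the numbers of plays as fixed, replace the displacement by a Gaussian variable, apply a Chernoff bound at each time, and compare the sum with an integral.
Tamatsukuri and Takahashi extended this calculation to many machines and unequal variances, for an equivalent rule called risk-sensitive satisficing~\cite{tt}.
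They note that fixing the numbers of plays and applying the central-limit theorem are not rigorous steps.
Recent work still cites their analysis for this result~\cite{skt}, and we know of no earlier rigorous proof of these variance-dependent bounds.

Let us recall the dynamics.
Suppose that in the first $t$ trials machine $k$ has been played $N_k$ times and has failed to pay $L_k$ times.
Its estimate and the displacement of the bar are
\begin{eqnarray}
Q_k(t)&=&N_k-(1+\omega)L_k, \label{eq:Q}\\
X_A(t)&=&Q_A(t)-Q_B(t)+\delta(t). \label{eq:X}
\end{eqnarray}
Trial $t+1$ uses $A$ if $X_A(t)>0$, uses $B$ if $X_A(t)<0$, and is decided by a fair toss otherwise.
As in the regret calculation of Ref.~\cite{kan}, we first take the fluctuation $\delta$ to be zero and the weight $\omega$ to be $\omega_0=\gamma/(2-\gamma)$, where $\gamma=P_A+P_B$.

Write $\sigma_k^2=P_k(1-P_k)$ and $\sigma^2=(\sigma_A^2+\sigma_B^2)/2$.
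The bound asserted in Ref.~\cite{kan} for $\sigma_A=\sigma_B$ is $E(N_B)\le 1/2+1/\phi_T^2$, where $\phi_T$ stands for the mean of one step of the bar divided by its standard deviation.
The value printed there is $\phi_T=(1+\omega_0)\Delta/(2\sigma)$, which results from replacing the random count $L_k$ by its mean.
However, a step of $Q_k$ equals $1$ or $-\omega_0$, so its standard deviation is $(1+\omega_0)\sigma$ rather than $\sigma$.
The correct ratio is
\begin{equation}
\phi_*=\frac{\Delta}{2\sigma},
\end{equation}
with $1/\phi_*^2=0$ when $\sigma=0$.
We shall prove the bound with $\phi_*$ for all $P_A>P_B$, and then show that it cannot hold with the printed value.

To see the estimates as random walks, put
\begin{equation}
c=\frac{\omega}{1+\omega},\qquad R_k(t)=\frac{Q_k(t)}{1+\omega}.
\end{equation}
A play of $k$ with reward $r\in\{0,1\}$ adds $r-c$ to $R_k$.
For $\omega=\omega_0$ we have $P_A-c=c-P_B=d$, where $d=\Delta/2$.
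Fix $N\ge1$, and let $r_1,\dots,r_N$, drawn in advance, be the rewards that $A$ gives on its successive plays.
Define
\begin{equation}
W_n=\sum_{i=1}^n(c-r_i),\qquad H=\max_{1\le n\le N}W_n,
\end{equation}
and set $Y=\max(H,0)$ and $h=P(H\ge0)$.
After $n$ plays of $A$ we have $R_A=-W_n$, so $R_A\ge-Y$ throughout.

Machine $B$ is played only when $R_B\ge R_A\ge-Y$, and a play lowers $R_B$ by at most $c$.
Considering the last play of $B$, if there is one, we obtain
\begin{equation}
-R_B(N)\le Y+c\,\mathbf{1}\{N_B>0\}. \label{eq:floor}
\end{equation}
Given the past, each play of $B$ changes $R_B$ by $-d$ on average, so the left side has mean $d\,E(N_B)$.
If the first toss selects $A$ and $H<0$, then $R_A$ stays positive and $B$ is never played.
Hence $P(N_B>0)\le(1+h)/2$.
Since $c=P_B+d$, the mean of Eq.~(\ref{eq:floor}) gives
\begin{equation}
d\,E(N_B)\le \frac d2+P_B+\Bigl[E(Y)+\frac{dh}{2}\Bigr]. \label{eq:mean}
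\end{equation}

We bound the bracket by Kingman's device of squaring~\cite{kingman}.
Separating the first step, we have
\begin{equation}
H+d=(P_A-r_1)+Y',
\end{equation}
where $Y'=\max_{1\le n\le N}(W_n-W_1)$.
This variable is independent of $r_1$ and has the law of $\max(0,W_1,\dots,W_{N-1})$, which lies between $0$ and $Y$.
Therefore
\begin{eqnarray}
\sigma_A^2+E(Y^2)&\ge&E[(H+d)^2]\nonumber\\
&\ge&E(Y^2)+2d\,E(Y)+d^2h, \label{eq:square}
\end{eqnarray}
where the second line keeps only the event $H\ge0$.
All variables are bounded, so $E(Y^2)$ cancels, and the bracket is at most $\sigma_A^2/(2d)$.
We insert this into Eq.~(\ref{eq:mean}) and then use $\Delta\le1-P_B$, which gives $P_B\Delta\le\sigma_B^2$.
We conclude that, \emph{for all $0\le P_B<P_A\le1$ and all $N$,}
\begin{eqnarray}
E(N_B)&\le&\frac12+\frac{2P_B}{\Delta}+\frac{2\sigma_A^2}{\Delta^2} \label{eq:sharp}\\
&\le&\frac12+\frac{1}{\phi_*^2}. \label{eq:main}
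\end{eqnarray}
This completes the proof that the regret is bounded.

Reference~\cite{kan} also records a finite-time form of its bound, which can be recovered by counting paths.
Its hypothesis $\sigma_A=\sigma_B$ forces $P_A+P_B=1$, and thus $\omega_0=1$.
Write $p=P_A$ and $q=P_B$, and assume $q>0$ (otherwise $E(N_B)=1/2$).
Whichever machine is played, $S_t=Q_A(t)-Q_B(t)$ moves by $+1$ with probability $p$ and by $-1$ with probability $q$.
It is therefore a simple random walk, as is well known for this symmetric problem~\cite{kk}.
The probability of playing $B$ at trial $t+1$ is
\begin{eqnarray}
e_t&=&P(S_t<0)+\tfrac12P(S_t=0)\nonumber\\
&=&\frac12\sum_{i=0}^t\binom ti\min(p^iq^{t-i},q^ip^{t-i}).
\end{eqnarray}
A minimum is at most the geometric mean, so $2e_{2j}\le(4pq)^j=(1+\phi_*^2)^{-j}$.
Moreover, $e_{2j}=e_{2j-1}$, because their difference is half of $qP(S_{2j-1}=1)-pP(S_{2j-1}=-1)=0$.
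For $N=2m+1$, a geometric sum and $1+x\le\exp(x)$ now give
\begin{eqnarray}
E(N_B)&\le&\frac12+\frac{1-(1+\phi_*^2)^{-m}}{\phi_*^2}\nonumber\\
&\le&\frac12+\frac{1-\exp[-\phi_*^2(N-1)/2]}{\phi_*^2}. \label{eq:finite}
\end{eqnarray}
For even $N$, the identity $e_N=e_{N-1}$ makes $E(N_B)$ the average of its values at $N\pm1$.
The last expression is concave in $N$, so Eq.~(\ref{eq:finite}) holds for every $N\ge1$.
This is the finite-time bound of Ref.~\cite{kan}, with $\phi_*$ in place of $\phi_T$.

The same walk shows that a correction is unavoidable.
For $p=0.9$ and $N=3$, we have $E(N_B)=1/2+2q=0.7$, whereas the printed bound is $1/2+\sigma^2/\Delta^2<0.65$.
In general, by the gambler's-ruin formula, the walk reaches $-j$ with probability $(q/p)^j$, and returns to its current site with probability $q+p(q/p)=2q$.
A site that is reached is thus visited $1/(1-2q)=1/\Delta$ times on average, and
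\begin{equation}
\lim_{N\to\infty}E(N_B)=\frac1\Delta\Bigl(\frac12+\frac q\Delta\Bigr)
=\frac12+\frac{2\sigma^2}{\Delta^2}. \label{eq:exact}
\end{equation}
The printed constant therefore fails for every $1/2<p<1$.
By contrast, the ratio of the bound (\ref{eq:sharp}) to the exact value (\ref{eq:exact}) is $1+2\Delta(1-\Delta)$, which tends to $1$ as the machines become hard to distinguish.

The proof of Eq.~(\ref{eq:main}) carries over to $M$ machines, where one with the largest $Q_k$ is played and ties are broken uniformly.
Let $A$ be the unique best machine and $B$ a second best, and define $\Delta$, $d$, and $\omega_0$ from these two.
For each $k\ne A$, Eq.~(\ref{eq:floor}) holds with $k$ in place of $B$, and its left side has mean $d_kE(N_k)$, where $d_k=c-P_k\ge d$.
Machines $A$ and $k$ are tied until one of them is played.
Hence the event that $k$ is played before $A$ has probability at most $1/2$, and it is independent of $r_1,\dots,r_N$.
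Outside this event, a play of $k$ requires $H\ge0$, so again $P(N_k>0)\le(1+h)/2$.
Using $c=P_k+d_k$, Eq.~(\ref{eq:square}), and $\Delta\le1-P_k$, we obtain
\begin{eqnarray}
E(N_k)&\le&\frac{1+h}{2}+\frac{P_k+E(Y)}{d}\nonumber\\
&\le&\frac12+\frac{2(\sigma_A^2+\sigma_k^2)}{\Delta^2}.
\end{eqnarray}
This proves the constant $1/2+4\max(\sigma_A^2,\sigma_k^2)/\Delta^2$ that Ref.~\cite{tt} derived by approximation, and improves it when the variances differ.

Finally, we return to two machines and restore the fluctuation.
Allow any $\omega$ with $P_B<c<P_A$, and any $\delta$ that does not anticipate future rewards.
Choose $\epsilon>0$ so that $a=P_A-c-\epsilon$ and $b=c-P_B-\epsilon$ are positive.
Call a time $t\ge0$ exceptional if $\delta(t)<-(1+\omega)\epsilon t$, and let $K$ be the number of such times.
Since $t=N_A+N_B$, choosing $B$ at any other time requires
\begin{equation}
R_B+\epsilon N_B\ge R_A-\epsilon N_A\ge-Y,
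\end{equation}
where $Y$ is now defined with $c+\epsilon$ in place of $c$.
The left side starts at zero and falls by at most $c$ per play of $B$, so it never goes below $-Y-c(1+K)$.
Its mean at time $N$ is $-b\,E(N_B)$.
Equation~(\ref{eq:square}) holds with $a$ in place of $d$, and thus
\begin{equation}
E(N_B)\le\frac1b\Bigl[\frac{\sigma_A^2}{2a}+c\,\bigl(1+E(K)\bigr)\Bigr].
\end{equation}
Here $E(K)=\sum_tP(\delta(t)<-(1+\omega)\epsilon t)$ is finite if the fluctuations are uniformly bounded, or if they share a distribution with finite mean, however they are correlated in time.
Some restriction is needed, because $\delta(t)=-(1+\omega)(t+1)$ forces $B$ at every trial.

These bounds imply that, with probability one, an inferior machine is played only finitely often.
There is no conflict with the logarithmic lower bound~\cite{lr85}, since the choice of $\omega$ supplies a separating value.
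One could also repair the original calculation by using the Azuma--Hoeffding inequality in place of the Gaussian approximation.
That route imports a concentration theorem and yields $1/2+2/\Delta^2$.
It loses the dependence on the variances and does not reach Eq.~(\ref{eq:main}), whose right side is at most $1/2+1/\Delta^2$.

In this Letter, we derived the constant regret of TOW dynamics without estimating the probability of a wrong decision at each time.
The worst run of the superior machine sets a floor, whose mean depth is controlled by a variance, and each play of the inferior machine moves its estimate toward that floor by a fixed amount on average.
Equations~(\ref{eq:floor})--(\ref{eq:square}) express these two facts and contain the whole argument.

\section*{Acknowledgement}

The model, the weight $\omega_0$, and the form of the bounds are due to Kim, Aono, and Nameda~\cite{kan}.
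Comparing an inferior index with the lowest value of the best index is a familiar idea in bandit theory~\cite{kr,ls}.
The mean computed after Eq.~(\ref{eq:floor}) is an instance of Wald's identity.
Equation~(\ref{eq:square}) is Kingman's argument for the waiting time in a queue~\cite{kingman}, with one further term retained, as in known refinements~\cite{daley}.
Equation~(\ref{eq:exact}) is a classical random-walk computation.
The contribution here is the combination of these ideas into a proof for TOW dynamics.

\end{document}
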